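# Robust covariance estimation in curved metrics: Achieving optimal concentration in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance matrices carry two standard curved metrics, the affine invariant metric and the Bures–Wasserstein metric. We determine the minimax rate of covariance estimation from heavy-tailed data in both, and attain it in polynomial time. The only assumption is equivalence of the $L_p$ and $L_2$ norms of linear marginals for some $p\in(2,4]$. For $p=4$, the affine invariant error is of order $\sqrt{d(d+\log(1/\delta))/n}$ with probability $1-\delta$, as soon as $n\gtrsim d+\log(1/\delta)$. The Bures–Wasserstein bound is dimension-free, is optimal for every eigenvalue sequence, and needs no lower bound on the eigenvalues. Under the planted sparse vector conjecture, the affine invariant metric lies exactly at a computational threshold. Among its Schatten-$q$ analogues, the minimax rate is efficiently attainable throughout this range if and only if $q\le2$.

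## 1 Introduction

With heavy-tailed data, the sample covariance matrix concentrates only polynomially. Several estimators restore exponential concentration. Under moment assumptions alone, however, those with optimal spectral error have no known efficient implementation, and the efficient ones lose a power of the dimension.

Kim, Park and Bhattacharya (2025) proposed to study this problem in the intrinsic geometries of positive definite matrices. They apply the median aggregation of Minsker (2015) to block sample covariances, in the affine invariant metric $d_{AI}$ or the Bures–Wasserstein metric $d_{BW}$. With fourth moments, their Theorem 4.7 gives errors of order
$$
\frac{d^{5/2}}{\lambda_{\min}}\sqrt{\frac{\log(1/\delta)}{n}}\quad\text{in }d_{AI},\qquad d^2\sqrt{\frac{\log(1/\delta)}{n\lambda_0}}\quad\text{in }d_{BW},
$$
for $n$ of order at least $d^4\log(1/\delta)$. The second bound assumes an eigenvalue lower bound $\lambda_0$, which supplies a curvature upper bound. Removing curvature bounds and removing the dependence on population quantities are two of their open questions.

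A sharper analysis of the blocks would leave a basic obstacle. In $d_{AI}$, each block needs at least $d$ observations. There are thus at most $n/d$ blocks, which is a bounded number when $n\asymp d$.

We show that these two metrics admit estimators that are both optimal and efficient. Our contributions are the following.

1. We construct a linearly equivariant, polynomial-time estimator with the minimax rate in $d_{AI}$, for failure probabilities down to $e^{-cn}$. It uses no population quantity and tolerates a fraction $c/\sqrt d$ of arbitrary outliers (Section 3).
2. We derive a polynomial-time estimator with the minimax rate in $d_{BW}$, for every eigenvalue sequence and every dimension (Section 4).
3. We show, under a standard conjecture, that neither the Schatten exponent $2$ nor the exponent $1/2$ in the outlier fraction can be improved (Section 5).

## 2 Preliminaries

### 2.1 Metrics on positive definite matrices

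We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{S_q}$ for the Schatten norms. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order. For $q\in[1,\infty]$,
$$
d_q(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_{S_q}
$$
is a metric invariant under linear changes of coordinates (Bhatia, 2007). We set it to $\infty$ when an argument is singular. The Riemannian member of this family is $d_{AI}=d_2$.

The metric $d_{BW}(A,B)$ is the 2-Wasserstein distance between $N(0,A)$ and $N(0,B)$. It equals the minimum of $\|F-G\|_F$ over square matrices with $FF^T=A$ and $GG^T=B$ (Bhatia, Jain and Lim, 2019).

### 2.2 Heavy-tailed distributions

Fix $p\in(2,4]$ and $K\ge1$. Let $\mathcal P_d(p,K)$ be the set of centered laws on $\mathbb R^d$ with covariance $\Sigma\succ0$ such that
$$
(\mathbb E|\langle X,v\rangle|^p)^{1/p}\le K(v^T\Sigma v)^{1/2}\qquad\text{for all }v\in\mathbb R^d.
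$$
For example, a multivariate $t_{2.5}$ law belongs to this class for each $p<2.5$, with $K$ independent of $d$ and $\Sigma$. An unknown mean can be removed by taking differences of pairs.

An *$\varepsilon$-corrupted sample* is an i.i.d. sample of size $n$ in which an adversary, having seen it, replaces at most $\varepsilon n$ points. Throughout, $\delta\in(0,1/2]$ and
$$
t=\log(1/\delta),\qquad \theta=1-\frac2p,\qquad \eta=\frac{d+t}{n}+\varepsilon .
$$
Constants $c,C>0$ depend only on $(p,K)$ and may change between occurrences.

### 2.3 Robust covariance estimation

For $p=4$, the optimal operator norm rate was obtained by Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2024), following Catoni (2016) and Mendelson and Zhivotovskiy (2020). These estimators are not known to be computable in polynomial time.

Among efficient methods, Ostrovskii and Rudi (2019) obtain relative spectral error of order $\sqrt{d\log(d/\delta)/n}$, in which dimension and confidence multiply. Cherapanamjeri et al. (2020) obtain spectral error $\widetilde O(d^{3/4}/\sqrt n)$ at $\delta=2^{-d}$, assuming a sum-of-squares certificate for eighth moments. Hopkins and Tiegel (2026) obtain relative spectral error $d^{1/4}\sqrt\varepsilon$ from fourth moments and polynomially many samples. Converting either of the last two bounds to $d_{AI}$ loses a factor $d^{1/4}$, and is possible only when the spectral error is below one. Duchi, Haque and Kuditipudi (2025) obtain constant relative spectral error from nearly linearly many samples under small contamination.

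One can also apply an efficient sub-Gaussian mean estimator (Hopkins, 2020) to $XX^T$. This controls the ordinary Frobenius error. Passing to the relative error requires a preliminary estimate within a constant factor of $\Sigma$. Theorem 5.1 shows, conditionally, that such an estimate cannot be computed when $n\asymp d$ and $\delta=e^{-d}$.

## 3 Main result: Optimal concentration in the affine invariant metric

The sample covariance is unlikely to underestimate the variance in any direction, so the task is to remove observations that inflate it. We do not try to find every inflated direction. We instead enforce conditions under which inflating many directions requires many observations.

**Lemma 3.1** (Few observations cannot carry a large subspace). *Let $U_1,\dots,U_n\in\mathbb R^d$ satisfy $\sum_iU_iU_i^T=I$. Suppose that, for some $\Lambda\ge1$,*

*(i) $|\langle U_k,v\rangle|\le\Lambda|U_k|\,n^{-1/2}\sum_i|\langle U_i,v\rangle|$ for all $k$ and $v$;*

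*(ii) $\sum_{i:\,|U_i|^2>\Lambda d/n}U_iU_i^T\preceq I/4$.*

*Let $\alpha\le1/4$, and let $S\subseteq[n]$ have $|S|\le\alpha n$. If $\sum_{i\notin S}\langle U_i,v\rangle^2\le\alpha|v|^2$ for all $v$ in a subspace $F$, then $\dim F\le8\Lambda^3\alpha^2d$.*

Informally, the lemma says that inflating $j$ directions by a large factor $e^a$ takes about $n\sqrt{j/d}$ observations, each exponentially large in $a$. At confidence $1-\delta$, this forces $a\sqrt j\lesssim\sqrt d\,t/n$. The quantity $a\sqrt j$ is exactly what these directions contribute to $d_{AI}$.

We now define the estimator. Set
$$
m=\lceil d+\log(5/\delta)+\varepsilon n\rceil,\qquad r=C_*m,
$$
where $C_*$ is an absolute integer constant fixed in Appendix A.1. For weights $w\in[0,1]^n$ and $b\in\mathbb R^n$, put
$$
\Sigma_w=\frac1n\sum_iw_iX_iX_i^T,\qquad U_i=\sqrt{w_i/n}\;\Sigma_w^{-1/2}X_i,\qquad M(b)=\sum_ib_iU_iU_i^T .
$$
Let $U$ be the matrix with rows $U_i^T$, so that $U^TU=I$. Write $u_k=U_k/|U_k|$ when $U_k\ne0$. The *witnesses* of $w$ are the vectors $Uv$ obtained from the following choices of $v$.

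- **(W1)** For each $k$ with $U_k\neq0$, take a minimizer of $\|Uv\|_1$ subject to $\langle u_k,v\rangle=1$.
- **(W2)** For each such $k$, maximize $\sum_{i,j}B_{ij}\langle U_i,u_k\rangle\langle U_j,u_k\rangle\langle U_i,U_j\rangle$ over $B\succeq0$ with $B_{ii}\le1$ and $\operatorname{tr}B\le r$. Take a top eigenvector of $M(\beta)$, where $\beta_i=\sqrt{B_{ii}}$.
- **(W3)** For each $\ell\in[n]$, let $H_\ell$ index the $\ell$ largest $|U_i|$. Take a top eigenvector of $M(\mathbf 1_{H_\ell})$.

For $x\ne0$, let $\operatorname{peak}(x)$ be the sum of the $r$ largest $x_i^2$, divided by $|x|^2$.

**Algorithm 1** (Filtering by witnesses). Start with $w=(1,\dots,1)$. While $\sum_i(1-w_i)\le2r$, repeat these steps.

1. If $\Sigma_w$ is singular, stop and return the sample covariance.
2. Find the witness $x$ of largest peak. Record $w$ and $\operatorname{peak}(x)$.
3. Let $T$ index the $r$ largest $x_i^2$. For $i\in T$, put $s_i=x_i^2/w_i$, with $0/0=0$.
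4. For $i\in T$, replace $w_i$ by $w_i(1-s_i/\max_{j\in T}s_j)$.

Return $\widehat\Sigma=\Sigma_w$ for the recorded $w$ with the smallest recorded peak.

An invertible change of coordinates $X_i\mapsto AX_i$ leaves the column space of $U$ unchanged. We break ties by rules depending only on that space. Then $\widehat\Sigma$ is mapped to $A\widehat\Sigma A^T$.

**Theorem 3.2** (Optimal concentration in $d_{AI}$). *Apply Algorithm 1 to an $\varepsilon$-corrupted sample from $P\in\mathcal P_d(p,K)$, and assume $\eta\le c$. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$. With probability at least $1-\delta$, the following hold.*

*(a) We have $\mu_d\ge1-C\eta^\theta\ge1/2$, and $1-1/\mu_j\le C\eta^\theta(d/j)^{1/4}$ for every $j$.*

*(b) If also $\varepsilon\le c/\sqrt d$, then*
$$
d_{AI}(\widehat\Sigma,\Sigma)\le C\sqrt d\left(\frac{d+\log(1/\delta)}{n}+\varepsilon\right)^{1-2/p}.
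$$

The proofs of Lemma 3.1 and Theorem 3.2 are in Appendix A.1.

**Remark 3.3.**

1. For $p=4$ and $\varepsilon=0$, the error is $O(d/\sqrt n)$ with probability $1-e^{-d}$ whenever $n\ge Cd$. This is the order of the error of the sample covariance for Gaussian data.
2. The algorithm uses only $\delta$ and $\varepsilon$. It does not know $p$, $K$ or anything about $\Sigma$.
3. Hölder's inequality gives $d_q(\widehat\Sigma,\Sigma)\le Cd^{1/q}\eta^\theta$ for $q\le2$ under the assumptions of (b). If every nonzero vector in the column space is used as a witness, equation (6) below gives this bound for all $q\in[1,\infty]$. That variant is not efficient.

**Remark 3.4** (Sources of the ingredients). Filtering is due to Diakonikolas et al. (2019). The program (W1) is the sparse vector program of Spielman, Wang and Wright (2012) and Demanet and Hand (2014). The relaxation in (W2) is of the type studied by Nesterov (1998). Short lists of test directions built from the data rows appear in Guth, Maldague and Urschel (2025) and Hopkins and Tiegel (2026). For $p=4$, the case $j=1$ of (a) has the form of the latter authors' spectral bound. The probabilistic step uses the PAC-Bayesian method of Catoni (2016) and a minimax argument as in Diakonikolas, Kane and Pensia (2020). The main new steps are the decay in $j$ in (a) and the control of the remaining large eigenvalues through Lemma 3.1.

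## 4 Statistical applications

### 4.1 Concentration in the Bures–Wasserstein metric

The metric $d_{BW}$ gives little weight to directions of small variance, so its rate depends on the spectrum. For $\lambda_1\ge\dots\ge\lambda_d>0$, define
$$
g(i)=\min\Big\{1,\frac{i+t}{n}\Big\}^{2\theta},\qquad \mathcal R(\lambda)=\sum_{i=1}^d\lambda_i\,g(i).
$$
We first order the directions roughly by variance. We then apply Algorithm 1 on nested subspaces and join the results through their Cholesky factors. For simpler notation, suppose there are $2n$ observations; this affects only constants. The constants $c_2,c_3,C_5$ below depend on $(p,K)$.

**Algorithm 2** (Joining affine invariant estimates).

1. From the first $n$ observations, discard the $m_0=\lceil c_2n\rceil$ of largest norm. Let $D=n^{-1}\sum X_iX_i^T$, summed over the rest. Use as coordinates an eigenbasis of $D$, with eigenvalues $\nu_1\ge\dots\ge\nu_d$.
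2. Set $N=\min\{d,\lfloor c_3n\rfloor\}$ and $k_{-1}=0$. For $0\le\ell\le\lceil\log_2N\rceil$, put $k_\ell=\min\{2^\ell,N\}$ and $I_\ell=\{k_{\ell-1}+1,\dots,k_\ell\}$.
3. Apply Algorithm 1, with failure probability $2^{-\ell-2}\delta$, to the first $k_\ell$ coordinates of the other $n$ observations. Let $\widehat L_\ell$ be a lower triangular Cholesky factor of the result.
4. Let $\widehat F_\ell$ consist of the rows $I_\ell$ of $\widehat L_\ell$. Obtain $\widetilde F_\ell$ by setting its $\lfloor4\Delta_\ell\rfloor$ largest singular values to zero, where $\Delta_\ell=C_5k_\ell g(k_\ell)$.
5. Stack the $\widetilde F_\ell$ and pad with zeros to obtain a $d\times d$ matrix $\widetilde L$. Return $\widetilde\Sigma=\widetilde L\widetilde L^T$.

If $t>cn$, we return $\widetilde\Sigma=0$ instead.

**Theorem 4.1** (Optimal concentration in $d_{BW}$). *For all $n,d,\delta$ and every i.i.d. sample from $P\in\mathcal P_d(p,K)$, with probability at least $1-\delta$,*
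$$
d_{BW}^2(\widetilde\Sigma,\Sigma)\le C\sum_{i=1}^d\lambda_i(\Sigma)\min\Big\{1,\frac{i+\log(1/\delta)}{n}\Big\}^{2-4/p}.
$$

The proof is in Appendix A.2.

**Remark 4.2.** The estimator does not know the spectrum, and $d$ may exceed $n$. For example, take $p=4$, $t\le n$ and $\lambda_i=i^{-s}$. Uniformly in $d$, the squared error is $O(n^{1-s}+t/n)$ for $1<s<2$ and $O(t/n)$ for $s>2$. In particular, the bound is unaffected as $\Sigma$ approaches the singular matrices, where the curvature is unbounded.

### 4.2 Minimax optimality

**Theorem 4.3** (Lower bounds). *Let $K\ge7$ and $\delta\le1/10$. Every estimator $S$ satisfies the following.*

*(a) If $\eta\le1$ and $q\in[1,\infty]$, there are $P\in\mathcal P_d(p,K)$ and an $\varepsilon$-corruption for which*
$$
\mathbb P\big[d_q(S,\Sigma)\ge c\,d^{1/q}\eta^\theta\big]>\delta .
$$

*(b) For every $\lambda_1\ge\dots\ge\lambda_d>0$, there is $P\in\mathcal P_d(p,K)$ with $\lambda_i(\Sigma)\le\lambda_i$ for all $i$ such that, without corruption,*
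$$
\mathbb P\big[d_{BW}^2(S,\Sigma)\ge c\,\mathcal R(\lambda)\big]>\delta .
$$

The proof is in Appendix A.2. Thus Theorems 3.2(b) and 4.1 are minimax optimal up to constants depending on $(p,K)$.

## 5 Implementation and computational limits

Each round of Algorithm 1 sets a positive weight to zero, so there are at most $2r+1$ rounds. A round uses at most $n$ linear programs, $n$ semidefinite programs and $O(n)$ spectral decompositions. The proof needs the programs only to constant relative accuracy. Their input is the orthonormal matrix $U$, so their cost does not depend on the conditioning of $\Sigma$. Algorithm 2 makes $O(\log n)$ calls to Algorithm 1. Both algorithms therefore use polynomially many real arithmetic operations and spectral decompositions. We have not optimized the polynomial or run experiments.

To describe the limits of efficient estimation, consider the *planted sparse vector problem*. Under the null hypothesis, $Y_1,\dots,Y_n$ are i.i.d. $N(0,I_d)$. Under the alternative,
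$$
Y_i=s_iu+(I-uu^T)g_i .
$$
Here $u$ is uniform on the sphere, the $g_i$ are standard Gaussian, and the $s_i$ have law $(1-\rho)\delta_0+\rho N(0,1/\rho)$, all independently. Mao and Wein (2021) give low-degree evidence that this problem is hard when $d\rho\gg\sqrt n$. We use the following case of the conjecture.

**Conjecture PSV.** *Fix $a\in(0,1/2)$ and an integer $B\ge1$. For $n=Bd$ and $\rho=d^{-a}$, no randomized polynomial-time test has error probabilities tending to zero.*

**Theorem 5.1** (Computational threshold). *Assume Conjecture PSV. Fix $K\ge2$, an integer $B\ge1$ and $b\in(0,1/2)$, and let $n=Bd$. No polynomial-time estimator $S$ has either of the following guarantees for all large $d$ and all $P\in\mathcal P_d(p,K)$.*

*(a) On uncorrupted samples, $d_\infty(S,\Sigma)\le d^{\,b}$ with probability at least $1-e^{-d}$.*

*(b) On $d^{-b}$-corrupted samples, $d_{AI}(S,\Sigma)\le d$ with probability $1-o(1)$, uniformly in $P$.*

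The proof is in Appendix A.3. In the setting of (a), with $B$ large, the minimax rate in $d_q$ is of order $d^{1/q}$. Since $d_\infty\le d_q$, this rate is out of reach for every $q>2$, whereas Algorithm 1 attains it for every $q\le2$. Part (b) shows that the exponent in the condition $\varepsilon\le c/\sqrt d$ is sharp when $n\asymp d$. This is our only conditional result.

## 6 Conclusion

Heavy-tailed covariance estimation has no statistical–computational gap in the minimax rate for either $d_{AI}$ or $d_{BW}$. This holds without eigenvalue bounds, curvature bounds or certifiable moments. Three questions remain.

1. Can the same rates be attained in about the time needed to form the sample covariance?
2. What outlier fraction can be tolerated efficiently in $d_{AI}$ when $n$ is much larger than $d$?
3. Can Algorithm 2 be made adaptive to $(p,K)$ and robust to adversarial corruption?

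## Appendix A: Deferred proofs

### A.1 Proofs in Section 3

**Proof of Lemma 3.1.** For $v\in F$, apply Cauchy–Schwarz on $S$ and on its complement. This gives $\sum_i|\langle U_i,v\rangle|\le2\sqrt{\alpha n}\,|v|$. Let $\Pi$ be the orthogonal projection onto $F$. Taking $v=\Pi U_k$ in (i) yields
$$
|\Pi U_k|^2\le4\Lambda^2\alpha|U_k|^2 .
$$
Now split the sum $\dim F=\sum_k|\Pi U_k|^2$. Indices outside $S$ contribute at most $\alpha\dim F$. Indices appearing in (ii) contribute at most $\frac14\dim F$. There are at most $\alpha n$ others, and each contributes at most $4\Lambda^3\alpha d/n$. Hence $\frac12\dim F\le4\Lambda^3\alpha^2d$. ∎

The next lemma is dimension-free because it is also used for Theorem 4.1. We write $\operatorname{av}$ for an average over $i\in[n]$.

**Lemma A.1** (Clipped quadratic forms). *Let $X_1,\dots,X_n$ be i.i.d. from $P\in\mathcal P_d(p,K)$. Assume $\Sigma\preceq I$, and let $m$ be any real number with $\operatorname{tr}\Sigma\le m\le n$. Put*
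$$
\tau=K^2(n/m)^{2/p},\qquad\gamma=\tau m/n=K^2(m/n)^\theta .
$$
*With probability at least $1-2e^{-m}$, for every $A\succeq0$ of trace one, the numbers $\bar z_i=\min\{X_i^TAX_i,\tau\}$ satisfy*
$$
|\operatorname{av}\bar z_i-\operatorname{tr}(A\Sigma)|\le C_1\gamma,\qquad \operatorname{av}\bar z_i^2\le C_1\gamma\tau .
$$
*Here $C_1$ is an absolute integer constant.*

**Proof.** All constants in this proof are absolute. Let $h(u)=\min\{u,u^2\}$, so that $h(u)\le u^{p/2}$. Define
$$
\varphi_+(u)=\log(1+u+C_0h(u)),\qquad\varphi_-(u)=-\min\{u,1\}.
$$
For $C_0\ge2$, we have $e^{\varphi_\pm(u)}\le1\pm u+C_0h(u)$.

Let $\chi$ be the square of a standard normal variable, and write $\bar u=\min\{u,1\}$. For $C_0$ large enough,
$$
\mathbb E\varphi_+(u\chi)\ge\bar u+\bar u^2,\qquad\mathbb E\varphi_-(u\chi)\ge-\bar u\qquad(u\ge0).\tag{1}
$$
The second inequality is Jensen's. For the first, note that $\varphi_+$ increases in both $u$ and $C_0$. When $C_0=2$, the expectation is $u+\frac92u^2+O(u^3)$, which handles $u\le u_0$ for some $u_0>0$. Then choose $C_0$ so that $\mathbb E\varphi_+(u_0\chi)\ge2$.

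For $A\succeq0$ with $\operatorname{tr}A\le1$, put $B=A+I/m$. Then
$$
\mathrm{KL}\big(N(0,B)\,\|\,N(0,I/m)\big)=\tfrac12\big(m\operatorname{tr}A-\log\det(I+mA)\big)\le m/2 .
$$
Take $f(x,\xi)=\varphi_\pm(\langle x,\xi\rangle^2/\tau)$. The integral of $\exp\{\sum_if(X_i,\xi)-n\log\mathbb E_Xe^{f(X,\xi)}\}$ over $\xi\sim N(0,I/m)$ has expectation one. Apply Markov's inequality and the Donsker–Varadhan formula. With probability at least $1-2e^{-m}$, for both signs and all such $B$,
$$
\operatorname{av}\mathbb E_\xi f(X_i,\xi)\le\mathbb E_\xi\log\mathbb E_Xe^{f(X,\xi)}+\frac{3m}{2n},\qquad \xi\sim N(0,B).
$$
Since $\operatorname{tr}(B\Sigma)\le2$, we have $\mathbb E(\xi^T\Sigma \xi)^{p/2}\le12$. Also $K^p\tau^{-p/2}=m/n$. The right side is therefore at most $\pm\operatorname{tr}(B\Sigma)/\tau+Cm/n$.

Put $y_i=\min\{X_i^TBX_i,\tau\}$. Multiplying by $\tau$ and using (1) gives
$$
\operatorname{tr}(B\Sigma)-C\gamma\le\operatorname{av}y_i\le\operatorname{av}(y_i+y_i^2/\tau)\le\operatorname{tr}(B\Sigma)+C\gamma.\tag{2}
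$$
As $\bar z_i\le y_i$, this proves the second claim. Let $y_i^0$ be the value of $y_i$ for $A=0$. Then
$$
y_i\le\bar z_i+y_i^0\le y_i+y_i^2/\tau .
$$
Applying (2) to $A$ and to $0$ proves the first claim. ∎

**Proof of Theorem 3.2.** By equivariance, assume $\Sigma=I$. Use $m$ from Algorithm 1 and the corresponding $\tau,\gamma$ from Lemma A.1. Then $m/n\asymp\eta$ and $\gamma\asymp\eta^\theta$, and both may be assumed small. Denote the uncorrupted sample by $X_i^\circ$. Set $C_*=2C_1+1$, so that $r\tau/n=C_*\gamma$.

*Step 1: The good event.* For a unit vector $v$, write $z_i=\langle X_i,v\rangle^2$ and $\bar z_i=\min\{z_i,\tau\}$. We claim that, with probability at least $1-5e^{-m}\ge1-\delta$, there is a set $G\subseteq[n]$ with $|G^c|\le r$ such that the following hold for all unit $v$.

- **(G1)** $|\operatorname{av}\bar z_i-1|\le C\gamma$, $\ \operatorname{av}\bar z_i^2\le C\gamma\tau$, and $\#\{i:z_i>\tau\}\le r$.
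- **(G2)** $n^{-1}\sum_{i\in G}(z_i-\tau)_+\le C\gamma$.
- **(G3)** $\operatorname{av}\min\{z_i,\tau_0\}\ge0.99$, for a constant $\tau_0=\tau_0(p,K)$.
- **(G4)** $\sum_i\log_+\big(|X_i^\circ|^2/(d\tau)\big)\le2m$.

Apply Lemma A.1 to the uncorrupted sample. For each $A$, at most $C_1m$ of the quadratic forms exceed $\tau$. At most $m$ points are corrupted, so (G1) follows.

For (G2), consider the uncorrupted sample and the convex set
$$
\mathcal W=\Big\{w\in[0,1]^n:\sum_i(1-w_i)\le C_1m\Big\}.
$$
For each $A$, deleting the quadratic forms above $\tau$ gives a $w\in\mathcal W$ with $\operatorname{tr}(A\Sigma_w)\le1+C\gamma$. By the minimax theorem, a single $w^*\in\mathcal W$ satisfies $\Sigma_{w^*}\preceq(1+C\gamma)I$. Hence, still for the uncorrupted sample,
$$
\operatorname{av}w_i^*(z_i-\tau)_+=v^T\Sigma_{w^*}v-\operatorname{av}w_i^*\bar z_i\le C\gamma .
$$
Let $G$ consist of the uncorrupted indices with $w_i^*\ge1/2$. Then $|G^c|\le2C_1m+m=r$, and (G2) holds.

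For (G3), apply Lemma A.1 with $m$ replaced by a sufficiently small constant multiple of $n$. Corruption changes the average by at most $\varepsilon\tau_0$.

For (G4), Jensen's inequality gives $\mathbb E(|X^\circ|^2/d)^{p/2}\le K^p$. Therefore
$$
\mathbb E\max\{1,|X^\circ|^2/(d\tau)\}\le1+K^p\tau^{-p/2}=1+m/n .
$$
Markov's inequality applied to the product over $i$ proves (G4) with failure probability at most $e^{-m}$.

The rest of the proof is deterministic on this event.

*Step 2: The selected witnesses have small peaks.* If $\sum_i(1-w_i)\le2r$, then (G1) gives, for every unit $v$,
$$
v^T\Sigma_wv\ge\operatorname{av}\bar z_i-2r\tau/n\ge1-C\gamma\ge\tfrac12 .\tag{3}
$$
So the algorithm never meets a singular matrix, and the lower bound in (a) holds.

Every nonzero $x$ in the column space of $U$ can be scaled so that
$$
x_i^2=w_iz_i/n\quad\text{for some unit }v,\qquad |x|^2=v^T\Sigma_wv.\tag{4}
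$$
By (G2), there is a constant $C_2$ such that $\sum_{i\in T\cap G}x_i^2\le C_2\gamma$ whenever $|T|\le r$. If $\operatorname{peak}(x)>4C_2\gamma$, then (3) gives $\sum_{i\in T}x_i^2>2C_2\gamma$ for the set $T$ in the algorithm. The weight removed from $i\in T$ is proportional to $x_i^2$. Such a round therefore removes more weight from $G^c$ than from $G$.

If every round were of this kind, the total weight removed would never exceed $2|G^c|\le2r$. This contradicts termination. Thus, for the returned weights,
$$
\operatorname{peak}(x)\le4C_2\gamma\quad\text{for every witness }x.\tag{5}
$$
We fix these weights from now on.

*Step 3: From witnesses to all directions.* Scale a witness as in (4). By (G1) and (5), the coordinates with $z_i>\tau$ contribute at most $C\gamma|x|^2$ to $|x|^2$. The others contribute at most $1+C\gamma$. Together with (3), this gives
$$
1-C\gamma\le|x|^2=v^T\widehat\Sigma v\le1+C\gamma.\tag{6}
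$$
Let $\mathcal K=\{b\in[0,1]^n:\sum_ib_i^2\le r\}$. For $b\in\mathcal K$, Cauchy–Schwarz and (G1) give
$$
\sum_ib_ix_i^2\le C\gamma+\sqrt{(r/n)\operatorname{av}\bar z_i^2}\le C\gamma|x|^2.\tag{7}
$$
Put $c_0=1/(20\tau_0)$. For $|H|\le c_0n$, (G3) gives $n^{-1}\sum_{i\notin H}w_i\min\{z_i,\tau_0\}\ge0.9$. Use (6) and the inequality $|x_i|\ge w_i\min\{z_i,\tau_0\}/\sqrt{n\tau_0}$. We obtain
$$
\sum_{i\in H}x_i^2\le\tfrac14|x|^2\quad(|H|\le c_0n),\qquad\|x\|_1\ge c\sqrt n\,|x|.\tag{8}
$$

We apply these bounds to each type of witness.

The minimizer in (W1) has norm at least one. By (8), its objective value is at least $c\sqrt n$. By homogeneity, $\|Uv\|_1\ge c\sqrt n\,|\langle u_k,v\rangle|$ for all $v$. This is condition (i) of Lemma 3.1 with a constant $\Lambda$.

For (W3), the first part of (8) gives $\|M(\mathbf 1_{H_\ell})\|\le1/4$ for $\ell\le c_0n$. Since $\sum_i|U_i|^2=d$, condition (ii) of Lemma 3.1 holds once $\Lambda\ge1/c_0$. Taking $b=\sqrt{r/\ell}\,\mathbf 1_{H_\ell}$ in (7) also gives
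$$
\|M(\mathbf 1_{H_\ell})\|\le C\gamma\sqrt{\ell/r}\qquad(r\le\ell\le n).\tag{9}
$$

For (W2), write $B_{ij}=\langle \xi_i,\xi_j\rangle$, so that $|\xi_i|=\beta_i$. Put $Z=\sum_i\langle U_i,u_k\rangle U_i\xi_i^T$. The objective value is $\|Z\|_F^2$, and
$$
\|Z\|_F^2\le\sum_i\beta_i|\langle U_i,u_k\rangle|\,|Z^TU_i|\le\big(u_k^TM(\beta)u_k\big)^{1/2}\big(\operatorname{tr}Z^TM(\beta)Z\big)^{1/2}\le\|M(\beta)\|\,\|Z\|_F .
$$
Since $\beta\in\mathcal K$, applying (7) to this witness gives $\|M(\beta)\|\le C\gamma$. For any $b\in\mathcal K$, the matrix $bb^T$ is feasible and has objective value $|M(b)u_k|^2$. Consequently,
$$
|M(b)U_k|\le C\gamma|U_k|\qquad\text{for all }b\in\mathcal K\text{ and all }k.\tag{10}
$$

*Step 4: Proof of (a).* By (G1) and (G2),
$$
\frac1n\sum_{i\in G}X_iX_i^T\preceq(1+C\gamma)I.\tag{11}
$$
Hence $M(\mathbf 1_{G^c})=I-M(\mathbf 1_G)\succeq I-(1+C\gamma)\widehat\Sigma^{-1}$. With (3), this gives
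$$
1-1/\mu_j\le C\gamma+\lambda_j(M(\mathbf 1_{G^c})).
$$
Fix $r\le\ell\le n$. Put $s=\sqrt{\ell/r}$, $J=G^c\setminus H_\ell$ and $Q=M(\mathbf 1_J)$. For $i\notin H_\ell$, (9) gives
$$
|U_i|^2\le\operatorname{tr}M(\mathbf 1_{H_\ell})/\ell\le C\gamma ds/\ell .
$$
Thus $\operatorname{tr}Q\le C\gamma d/s$. Since $\mathbf 1_J\in\mathcal K$, (10) gives
$$
\operatorname{tr}Q^3=\sum_{k\in J}|QU_k|^2\le C\gamma^2\operatorname{tr}Q\le C\gamma^3d/s .
$$
As $M(\mathbf 1_{G^c})\preceq M(\mathbf 1_{H_\ell})+Q$, we conclude that
$$
\lambda_j(M(\mathbf 1_{G^c}))\le C\gamma\Big(s+\big(d/(js)\big)^{1/3}\Big).
$$
Choose $\ell=\lceil r\sqrt{d/j}\,\rceil$. If $\ell\le n$, this proves (a). Otherwise, $\gamma(d/j)^{1/4}\ge\gamma\sqrt{n/r}\ge c$, because $\theta\le1/2$. In that case (a) follows from $1-1/\mu_j\le1$.

*Step 5: Proof of (b).* Put $j_0=C_3\gamma^4d$ with $C_3$ large. For $j>j_0$, part (a) gives $\mu_j\le2$ and $|\log\mu_j|\le C\gamma(d/j)^{1/4}$. Therefore
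$$
\sum_{j>j_0}\log^2\mu_j\le C\gamma^2d.\tag{12}
$$

Now fix $1\le j\le j_0$. Let $\alpha=c_1\sqrt{j/d}$, where $c_1=1/(4\Lambda^{3/2})$. Let $S$ index the $\lfloor\alpha n\rfloor$ largest $|X_i|$, and put $R=\max_{i\notin S}|X_i|^2$. By (11),
$$
\frac1n\sum_{i\notin S}w_iX_iX_i^T\preceq2I+\Gamma,\qquad\Gamma=\frac1n\sum_{i\in G^c\setminus S}X_iX_i^T,\qquad\operatorname{tr}\Gamma\le\frac{rR}{n}.
$$
Fewer than $j/2$ eigenvalues of $\Gamma$ exceed $2rR/(nj)$. Intersect the orthogonal complement of their eigenvectors with the span of the top $j$ eigenvectors of $\widehat\Sigma$. Let $F$ be the image of this intersection under $\widehat\Sigma^{1/2}$. Then $\dim F>j/2=8\Lambda^3\alpha^2d$, and
$$
\sum_{i\notin S}\langle U_i,v\rangle^2\le\frac{2+2rR/(nj)}{\mu_j}\,|v|^2\qquad(v\in F).
$$
By Lemma 3.1, the coefficient on the right must exceed $\alpha$. Since $r\tau/n\le C$, it follows that
$$
\log\mu_j\le C+\tfrac32\log(d/j)+\log_+\big(R/(d\tau)\big).\tag{13}
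$$

For $0\le s<n$, let $a(s)$ be the $(\lfloor s\rfloor+1)$-th largest summand in (G4). Set $a(s)=0$ for $s\ge n$. The function $a$ is nonincreasing and $\int a\le2m$, so $s\,a(s)\le2m$.

Assume $\varepsilon\le c_1/(2\sqrt d)$. Then at most $\alpha n/2$ points are corrupted. The last term of (13) is therefore at most $a(\alpha n/2)=a(\omega\sqrt j)$, where $\omega=c_1n/(2\sqrt d)$. Moreover,
$$
\sum_{j\ge1}a(\omega\sqrt j)^2\le\int_0^\infty a(\omega\sqrt u)^2\,du=\frac2{\omega^2}\int_0^\infty s\,a(s)^2\,ds\le\frac{8m^2}{\omega^2}\le C\eta^2d .
$$
Combining this with (13) and $\mu_j\ge1/2$ gives
$$
\sum_{j\le j_0}\log^2\mu_j\le Cj_0\log^2(ed/j_0)+C\eta^2d\le Cd\big(\gamma^4\log^2(1/\gamma)+\eta^2\big)\le C\gamma^2d .
$$
Adding (12) proves (b). ∎

### A.2 Proofs in Section 4

**Proof of Theorem 4.1.** Write $\lambda_i=\lambda_i(\Sigma)$ and $\mathcal R=\mathcal R(\lambda)$. If $t>cn$, then $d_{BW}^2(0,\Sigma)=\operatorname{tr}\Sigma\le C\mathcal R$. So assume $t\le cn$, with $c$ small relative to $c_2$ and $c_3$.

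*Step 1: The preliminary basis.* Put $\zeta=m_0^{-1}\sum_{i>m_0}\lambda_i$. Since $g(i)\ge c$ for $i>m_0$, we have $n\zeta\le C\mathcal R$. We claim that, with probability at least $1-\delta/2$,
$$
\Sigma\preceq2D+\zeta I,\qquad\sum_i\nu_ig(i)\le C\mathcal R.\tag{14}
$$

The vector $(\Sigma+\zeta I)^{-1/2}X$ has covariance at most $I$, with trace at most $2m_0$. Apply Lemma A.1 to it with $m=2m_0$. Discarding $m_0$ observations lowers each clipped average by at most $\gamma$. For small $c_2$, we get $D\succeq\Sigma-\frac12(\Sigma+\zeta I)$ with failure probability at most $2e^{-2m_0}$. This is the first claim.

Let $V=e^2(n/m_0)\operatorname{tr}\Sigma$. By Markov's inequality and a union bound, the probability that $m_0$ observations have $|X_i|^2>V$ is at most
$$
\binom n{m_0}\Big(\frac{m_0}{e^2n}\Big)^{m_0}\le e^{-m_0}.
$$
Outside this event, every retained observation has $|X_i|^2\le V$.

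Let $W$ have eigenvalue $g(i)$ on the $i$-th eigenvector of $\Sigma$. Then $0\preceq W\preceq I$ and $\mathbb EX^TWX=\mathcal R$. Since $g$ is nondecreasing, the trace rearrangement inequality gives
$$
\sum_i\nu_ig(i)\le\operatorname{tr}(WD)\le\operatorname{av}\min\{X_i^TWX_i,V\}.
$$
Use $e^u\le1+2u$ on $[0,1]$ and Markov's inequality. With failure probability at most $\delta/8$, the last average is at most $2\mathcal R+V\log(8/\delta)/n$. This is at most $C\mathcal R$, since $g(i)\ge(1+t)/n$. The three failure probabilities sum to at most $\delta/2$, which proves (14).

*Step 2: Cholesky factors.* Condition on the first half of the sample. Let $L$ be the lower triangular Cholesky factor of $\Sigma$ in the chosen basis. Its leading $k_\ell\times k_\ell$ block $L_\ell$ is the Cholesky factor of the covariance of the first $k_\ell$ coordinates. The law of these coordinates belongs to $\mathcal P_{k_\ell}(p,K)$, and $\log(2^{\ell+2}/\delta)\le t+Ck_\ell$. For small $c_3$, Theorem 3.2 therefore applies at every level, with total failure probability at most $\delta/2$.

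Put $T=\widehat L_\ell^{-1}L_\ell$. This matrix is triangular with positive diagonal, and $TT^T$ has eigenvalues $1/\mu_j\le2$. We use $T_{ii}\ge1+\log T_{ii}$, as in the triangular proof of Talagrand's (1996) transport inequality:
$$
\|T-I\|_F^2\le\operatorname{tr}(TT^T)-k_\ell-\log\det(TT^T)=\sum_j\big(\mu_j^{-1}-1+\log\mu_j\big)\le\sum_j\log^2\mu_j\le\Delta_\ell .
$$
The last inequality is Theorem 3.2(b), and it fixes $C_5$.

Let $F_\ell$ consist of the rows $I_\ell$ of $L_\ell$. Then $F_\ell=\widehat F_\ell T$. By (14),
$$
\sigma_\ell^2:=\|F_\ell\|^2=\|\Sigma_{I_\ell,I_\ell}\|\le2\nu_{k_{\ell-1}+1}+\zeta .
$$
Suppose a unit right singular vector $v$ of $\widehat F_\ell$ has singular value above $2\sigma_\ell$. Then $|T^Tv|<1/2$, so $|(T-I)^Tv|>1/2$. There are at most $4\Delta_\ell$ such singular values. Hence $\|\widetilde F_\ell\|\le2\sigma_\ell$.

Write $\widetilde F_\ell=\Pi\widehat F_\ell$, where $\Pi$ is an orthogonal projection of corank at most $4\Delta_\ell$. Then
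$$
\|\widetilde F_\ell-F_\ell\|_F^2=\|\widetilde F_\ell(I-T)\|_F^2+\|(I-\Pi)F_\ell\|_F^2\le8\sigma_\ell^2\Delta_\ell .
$$

*Step 3: Summing the levels.* We have
$$
d_{BW}^2(\widetilde\Sigma,\Sigma)\le\|\widetilde L-L\|_F^2\le C\sum_\ell(\nu_{k_{\ell-1}+1}+\zeta)\,k_\ell g(k_\ell)+\sum_{i>N}\Sigma_{ii}.
$$
For $\ell\ge1$, the block $I_{\ell-1}$ has at least $k_\ell/4$ elements, each at least $k_\ell/4$. Thus
$$
\nu_{k_{\ell-1}+1}k_\ell g(k_\ell)\le C\sum_{i\in I_{\ell-1}}\nu_ig(i).
$$
The corresponding term for $\ell=0$ is $\nu_1g(1)$. Also $\zeta\sum_\ell k_\ell\le Cn\zeta$. By (14), the sum over $\ell$ is at most $C\mathcal R$.

The last sum is empty unless $N=\lfloor c_3n\rfloor$. In that case $g(i)\ge c$ for $i>N$. The $i$-th eigenvalue of the corresponding principal submatrix of $\Sigma$ is at most $\min\{\lambda_i,\,2\nu_{N+i}+\zeta\}$. Use the second bound for $i\le m_0$ and the first for $i>m_0$. This gives
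$$
\sum_{i>N}\Sigma_{ii}\le2\sum_{i>N}\nu_i+2m_0\zeta\le C\mathcal R .\qquad∎
$$

**Proof of Theorem 4.3.** For $0<\pi\le1$ and a $k\times k$ matrix $0\preceq A\preceq I$, let
$$
Q_{\pi,A}=(1-\pi)N(0,I)+\pi N(0,I+\pi^{-2/p}A).
$$
Its covariance is $I+\pi^\theta A$. Each unit marginal has $p$-th absolute moment at most $15$, so the law lies in $\mathcal P_k(p,4)$. By the Khintchine and Minkowski inequalities, products of rescaled laws of this form satisfy the moment condition with $K=4\sqrt3<7$.

For $I\preceq\Sigma,\Sigma'\preceq2I$, we will use
$$
d_q(\Sigma,\Sigma')\ge\tfrac14\|\Sigma-\Sigma'\|_{S_q},\qquad d_{BW}(\Sigma,\Sigma')\ge\tfrac14\|\Sigma-\Sigma'\|_F.\tag{15}
$$
The first bound follows from $|\log x|\ge|x-1|/2$ on $[1/2,2]$. The second follows from $\|FF^T-GG^T\|_F\le(\|F\|+\|G\|)\|F-G\|_F$. It suffices to prove a separate lower bound for each term of each rate.

*Confidence and corruption.* Take $k=d$, and compare $Q_{\pi,0}=N(0,I)$ with $Q_{\pi,I}$. For $\pi=\frac18\min\{1,t/n\}$, their $n$-fold products have a common component of mass
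$$
(1-\pi)^n\ge e^{-t/4}>2\delta .
$$
Under one of these laws, the error is therefore at least half the distance between the two covariances, with probability greater than $\delta$. In $d_q$, that distance is $d^{1/q}\log(1+\pi^\theta)$. After applying the map $\operatorname{diag}(\lambda_i/2)^{1/2}$, the squared distance in $d_{BW}$ is at least $c\pi^{2\theta}\sum_i\lambda_i$.

For $\pi=\varepsilon/2$, at most $\varepsilon n$ points come from the second component with probability at least $1/2$. The adversary can then replace them by fresh standard Gaussians. The two observation laws have a common component of mass at least $1/2$, and the same argument applies.

*Dimension.* For every $k$, there is a family $\mathcal A_k$ of at least $\max\{4,e^{ck^2}\}$ matrices with $I/2\preceq A\preceq I$ and pairwise $\|A-A'\|_F^2\ge ck$. For bounded $k$, use multiples of $I$. For large $k$, at least half of all symmetric sign matrices $E$ have $\|E\|\le C\sqrt k$. Greedy packing selects $e^{ck^2}$ of them that differ pairwise in $ck^2$ entries. Then take $A=\frac34I+E/(4C\sqrt k)$.

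Since $\|A-A'\|\le1$, we also have $\|A-A'\|_{S_1}\ge ck$. Hölder's inequality then gives $\|A-A'\|_{S_q}\ge ck^{1/q}$ for all $q$.

Within this family, the covariances of the second mixture components are within a factor two of each other. Convexity gives $\mathrm{KL}(Q_{\pi,A}\|Q_{\pi,A'})\le C\pi k$. Take $\pi=c_4\min\{1,k/n\}$ with $c_4$ small. By Fano's inequality, every rule based on $n$ observations misidentifies a uniform $A\in\mathcal A_k$ with probability at least $1/4$. With $k=d$ and (15), this completes (a).

For (b), use the blocks $\{1\},\{2\},\{3,4\},\dots$ that end at indices $2^\ell\le d$. On each block, independently draw $A$ as above, and use the corresponding law with covariance scaled by $\lambda_{2^\ell}/2$. On any remaining coordinates, use independent $N(0,\lambda_d)$ variables. Then $\Sigma\preceq\operatorname{diag}(\lambda_i)$.

A coupling of two laws induces a coupling on each block. So $d_{BW}^2(S,\Sigma)$ is at least the sum of the squared distances between diagonal blocks. Decode each block of $S$ by its nearest candidate, and let $E_\ell$ be the event that block $\ell$ is decoded incorrectly. The other blocks carry no information about its matrix, so $\mathbb P(E_\ell)\ge1/4$. By (15),
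$$
d_{BW}^2(S,\Sigma)\ge\sum_\ell a_\ell\mathbf 1_{E_\ell},\qquad a_\ell=c\,\lambda_{2^\ell}\,2^\ell\min\{1,2^\ell/n\}^{2\theta}.
$$
The right side is at most $\sum_\ell a_\ell$ and has mean at least $\frac14\sum_\ell a_\ell$. It is therefore at least $\frac18\sum_\ell a_\ell$ with probability at least $1/8>\delta$. The same holds for some fixed choice of the matrices. Finally, monotonicity of $\lambda$ gives
$$
\sum_\ell a_\ell\ge c\sum_i\lambda_i\min\{1,i/n\}^{2\theta}.\qquad∎
$$

### A.3 Proofs in Section 5

**Proof of Theorem 5.1.** Choose $a\in(b,1/2)$ and put $\rho=d^{-a}$. Given an instance $Y_1,\dots,Y_n$ and a number $\alpha\in(0,1)$, form
$$
X_i=\sqrt{1-\alpha^2}\,Y_i+\alpha g_i',
$$
where the $g'_i$ are fresh standard Gaussians. Under the null, $X_i\sim N(0,I)$.

Under the alternative, given $u$, the component orthogonal to $u$ is standard Gaussian. The component along $u$ is independent of it and has law
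$$
(1-\rho)N(0,\alpha^2)+\rho N(0,s^2),\qquad s^2=\alpha^2+(1-\alpha^2)/\rho\le1/\rho .
$$
Call the resulting law $Q_u$. With probability $1-o(1)$, at most $2\rho n$ observations come from the second component.

*(a)* Take $\alpha=\exp(-2d^b)$. Define $P_u$ like $Q_u$, with the same two components but with mixing probability $\rho'=\alpha^4\rho^2$. Along $u$, its variance lies in $[\alpha^2,2\alpha^2]$ and its fourth moment is at most $6\alpha^4$. In an orthonormal basis containing $u$, its coordinates are independent and symmetric, with kurtosis at most $6$. Hence $P_u\in\mathcal P_d(p,2)$. Its covariance $\Sigma_u$ satisfies
$$
d_\infty(\Sigma_u,I)\ge4d^b-\log2>2d^b .
$$

Include the mixture labels in the sample space. On the event that at most $2\rho n$ labels indicate the second component, the likelihood ratio of $Q_u^n$ to $P_u^n$ is at most
$$
(\rho/\rho')^{2\rho n}=\exp\{2Bd^{1-a}(8d^b+a\log d)\}=e^{o(d)}.
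$$
Suppose an estimator has guarantee (a). Under $Q_u^n$, it then satisfies $d_\infty(S,\Sigma_u)\le d^b$ with failure probability at most $o(1)+e^{o(d)-d}$. Accept the null if and only if $d_\infty(S,I)\le d^b$. Both error probabilities tend to zero. The numbers involved need only polynomially many bits, so this contradicts Conjecture PSV.

*(b)* Take $\alpha=e^{-2d}$. For large $d$, we have $2\rho\le d^{-b}$. With probability $1-o(1)$, a sample from $Q_u$ is then a $d^{-b}$-corruption of a sample from $N(0,I-(1-\alpha^2)uu^T)$. The covariance of this Gaussian law is at $d_{AI}$-distance $4d$ from $I$. Given an estimator with guarantee (b), accept the null if and only if $d_{AI}(S,I)\le d$. Again both error probabilities tend to zero, contradicting Conjecture PSV. ∎
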